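# When bigger is always worse: on the width of Bayesian linear networks with diffuse priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Aitchison (2020) exhibited data on which a two-layer Bayesian linear network gets worse as it gets wider. We ask whether one finite width can beat another on *every* target. We take whitened inputs, Gaussian noise of known variance and the limit of large prior variance, and write $q$ for the smaller of the input and output dimensions. We prove that any width $H>q$ has expected test error no larger than that of every width $H'\ge H+2q+2$, whatever the true linear map. The inequality is strict unless both networks reduce to least squares. No smaller gap works for all dimensions and widths. With one output, every hidden unit after the fourth increases the error, until the network becomes least squares. For full-rank targets in high dimension we give a formula for the best width above $q$. The main tool is a negative-dependence property of the posterior, which we obtain by relating it to the symmetric exclusion process.

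---

A finite Bayesian network can adapt its kernel to the data, whereas an infinite network cannot. Aitchison (2020) used this to explain why narrow networks sometimes predict better than wide ones. He located the best width numerically for a two-layer linear network trained on several kinds of target, and the best width moved as the target changed.

This suggests that choosing a width is a trade-off, in which narrow networks win on some targets and wide networks on others. At a fixed prior scale that must be so, because each network is optimal on average over targets drawn from its own prior. However, this argument says nothing about the common practice of making the prior variance large. Is there then a width beyond which bigger is worse for all targets?

We show that there is, and that it can be bounded using only the smaller side of the network. Take ten outputs and a thousand whitened inputs. In the diffuse limit, a network with 11 hidden units has strictly lower expected test error than every network with 33 or more, on every linear target. Likewise, 12 units beat 34 or more, and so on. These statements are not asymptotic in the amount of data or in the dimensions.

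It is known that suitable shrinkage priors beat least squares on every target, and least squares is the diffuse limit of the infinite network. Comparing two finite networks is harder, because both shrink and their errors can agree to leading order. We first treat a single output. Next we take the prior view, in which a diffuse network averages least squares fits over random subspaces. We then take the posterior view, bounding the fluctuations of the learned kernel tightly enough to compare widths. Finally, we compute the best width in high dimension, which shows that our constant is optimal.

## 1 Toy example

We use the toy network of Aitchison (2020), with an additional prior scale $\tau$:
$$\mathbf Y=\mathbf{XWV}+\sigma\boldsymbol\Xi,\qquad W_{ij}\sim\mathcal N(0,\tau^2/X),\qquad V_{ij}\sim\mathcal N(0,1/H).$$
There are $P$ datapoints, $X$ inputs, $H$ hidden units and $Y$ outputs, and $\boldsymbol\Xi$ is standard Gaussian noise. The inputs are whitened, so that $\mathbf X^T\mathbf X=PI$. The data are generated with an arbitrary matrix $\mathbf W_*$ in place of $\mathbf{WV}$.

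Let $p=\max(X,Y)$ and $q=\min(X,Y)$. Define $Z=\mathbf X^T\mathbf Y/(\sigma\sqrt P)$ and $B=\sqrt P\,\mathbf W_*/\sigma$, transposing both if $X<Y$. The $p\times q$ matrix $Z$ is sufficient, and it equals $B$ plus standard Gaussian noise. Conditioning on one weight matrix, the prior makes the rows of $B$ independent $\mathcal N(0,K)$, with a random $q\times q$ kernel
$$K\sim\operatorname{Wishart}(\lambda I/H,\,H),\qquad \lambda=P\tau^2/(X\sigma^2).$$
The infinite network has $K=\lambda I$. Writing $\langle\cdot\rangle$ for posterior expectation, the posterior mean of $B$ is
$$\hat B=Z\langle F\rangle,\qquad T=(I+K)^{-1},\qquad F=I-T .$$

We measure performance by $R_{H,\lambda}(B)=\mathbb E\|\hat B-B\|^2$, where the norm is Frobenius and $\mathbb E$ averages over the training noise. For a test input with identity second moment, the expected squared error is $Y\sigma^2+\sigma^2R_{H,\lambda}(B)/P$. Our main object is the diffuse limit,
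$$R_H(B)=\lim_{\lambda\to\infty}R_{H,\lambda}(B),$$
which exists by Proposition 2 below. Throughout we take $H>q$ and write
$$S=\tfrac12Z^TZ,\qquad \nu=\tfrac12(H-q-1),\qquad c=\tfrac12(p-q-1),\qquad r=p-H=2(c-\nu).$$

For $H\le p-q$, Stein's formula gives (Appendix B)
$$R_H(B)=\|B\|^2+2qH-\mathbb E\|\hat B\|^2. \tag{1}$$
Each hidden unit therefore costs $2q$, and it pays for itself only if it increases $\mathbb E\|\hat B\|^2$ by at least as much. With a single output, no unit after the fourth does so.

**Theorem 1.** *Let $q=1$ and $4\le H<H'\le\infty$, with $H<p$. Then $R_H(B)<R_{H'}(B)$ for every $B$.*

*Proof.* If $H'\ge p$, the wider network is least squares, a case covered in Appendix D. Otherwise, treat $h=H/2=\nu+1$ as a real parameter. The posterior density of the scalar $F$ is proportional to $F^{\nu}(1-F)^{r/2-1}e^{sF}$, where $s=\|Z\|^2/2$. Let $f=\langle F\rangle$ and $\theta=c-s(1-f)$, and use a prime for $\partial/\partial s$. Equations (B2) and (B5) become
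$$sf'=sf(1-f)-\tfrac p2f+h,\qquad \theta f\ge\nu .$$
In particular, $sf'=1-f+\nu-\theta f\le 1-f$.

Since $\|\hat B\|^2=2sf^2$, by (1) it suffices to show that $y=sf\,\partial_hf$ is below $1$. Differentiating the first equation in $h$ gives
$$sy'=sf+y\left[1-\tfrac p2+s(1-2f)+sf'/f\right].$$
At any point where $y=1$, this gives
$$sy'=-\theta+sf'/f\le(1-f-\nu)/f<0,$$
because $\nu\ge1$. As $y=0$ at $s=0$, it can never reach $1$. ∎

With several outputs this argument does not close, because the singular values of $Z$ interact through the posterior over $K$.

## 2 The prior view on width

The normalisation by $1/H$ gives every width the same mean kernel. When that mean is large, what remains of the width is the weight that the prior puts on small kernels.

**Proposition 2.** *Let $D=p+q-H$. As $\lambda\to\infty$, the posterior law of $T$ converges to the normalisation of $e^{-\operatorname{tr}ST}\mu_H(dT)$, and $R_{H,\lambda}\to R_H$ uniformly on bounded sets. The probability measure $\mu_H$ is as follows.*

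1. *If $H\le p-q$, then*
$$\mu_H(dT)\propto\det F^{\nu}\det T^{(r-q-1)/2}\,dT,\qquad 0\prec T\prec I. \tag{2}$$
2. *If $p-q<H<p+q-1$, let $n=\lfloor D/2\rfloor$ and $r'=\lceil D/2\rceil$. Then $\mu_H$ is the law of $UT'U^T$. Here $U$ is a uniformly random $q\times n$ matrix with orthonormal columns, and $T'$ is independent of $U$ and has law (2) with $(q,r)$ replaced by $(n,r')$ and $\nu$ unchanged.*
3. *If $H\ge p+q-1$, including $H=\infty$, then $T=0$ and $\hat B=Z$ is least squares.*

The proof is in Appendix A. In the first case, the limit is Bayesian inference under the improper prior $\det(B^TB)^{-(p-H)/2}$.

Equation (2) also has a geometric meaning. It says that $F$ is distributed as a $q\times q$ corner of a uniformly random rank-$H$ projection $\Pi$ of $\mathbb R^p$. The network thus behaves as if it fitted least squares in every $H$-dimensional subspace, and averaged the fits $\Pi Z$ with weights $e^{\|\Pi Z\|^2/2}$.

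The same limit (2) arises in two further settings when $H\le p-q$ (Appendix A). One is a deep linear network whose narrowest hidden layer has width $H$, and whose other hidden layers have width at least $H+q$. The other is an infinite nonlinear network with any positive definite kernel on the training inputs, followed by a linear bottleneck of width $H$ and a linear readout. There $q=P$, $p=Y$, and the error is measured at the training inputs.

## 3 The posterior view on width

We can now state the main result.

**Theorem 3.** *Let $H>q$ and $H+2q+2\le H'\le\infty$. Then*
$$R_H(B)\le R_{H'}(B)\qquad\text{for every }B\in\mathbb R^{p\times q}.$$
*The inequality is strict for every $B$, unless $H\ge p+q-1$, in which case both networks are least squares.*

In particular, width $q+1$ is at least as good as every width above $3q+2$, however large $p$ is and whatever the target.

To see where the difficulty lies, rotate so that $S=\operatorname{diag}(s_i)$, and let $f_i=\langle F_{ii}\rangle$. For $H\le p-q$, Appendix B shows that
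$$f_i\,(c-s_i+s_if_i)=\nu+\eta_i,\qquad\eta_i\ge0. \tag{3}$$
Without $\eta_i$, each singular value would be shrunk separately according to a quadratic equation. The term $\eta_i$ comes from posterior fluctuations of the kernel, and it increases $\|\hat B\|$, which by (1) reduces the error.

We may therefore discard $\eta_i$ for the narrow network, but we need an upper bound on it for the wide network. That bound must be tight when the kernel is nearly deterministic, since this is where the two networks come closest. It reduces to an inequality for the inverse kernel $\Omega=K^{-1}$,
$$\langle\Omega_{ii}\Omega_{jj}-\Omega_{ij}^2\rangle\le\langle\Omega_{ii}\rangle\langle\Omega_{jj}\rangle\qquad(i\ne j). \tag{4}$$

We derive (4) from a stronger property. A polynomial is *stable* if it has no zero with all its variables in the open upper half-plane. We write $\Pi_w$ for the principal submatrix of $\Pi$ on an index set $w$.

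**Lemma 4.** *Let $\Pi$ be a uniformly random rank-$k$ orthogonal projection of $\mathbb R^N$, and let $A$ be a real diagonal matrix. Then the polynomial*
$$\sum_{|w|=k}\mathbb E\left[\det(\Pi_w)\,e^{\operatorname{tr}A\Pi}\right]\prod_{i\in w}z_i$$
*is stable.*

Mixtures of determinantal measures are not negatively dependent in general. This particular mixture is, because increasing $A$ from zero runs a symmetric exclusion process in an external field. Appendix C proves Lemma 4 and (4), and Appendix D completes the proof of Theorem 3.

The comparison also holds for proper priors on bounded sets of targets, and for the predictive log-probability plotted by Aitchison (2020).

**Corollary 5.** *Let $H,H'$ be as in Theorem 1, or as in Theorem 3 with $H<p+q-1$. Fix $M<\infty$ and a test set with whitened inputs. For all sufficiently large $\lambda$, and simultaneously for all $\|B\|\le M$, width $H$ has strictly smaller expected test error and strictly larger expected predictive log-probability than width $H'$.*

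*Proof.* The difference $R_{H'}-R_H$ is continuous and positive, and the convergence in Proposition 2 is uniform on bounded sets. This proves the claim for test error. For $\tilde P$ test points, let $v_0=P/(P+\tilde P)$. By George, Liang and Xu (2006) and Brown, George and Xu (2008), the expected predictive log-probability is
$$\text{const}-\frac12\int_{v_0}^1R_{H,\lambda/v}\big(B/\sqrt v\big)\,\frac{dv}v ,$$
where the constant does not depend on the prior. Apply the first claim with $M/\sqrt{v_0}$ in place of $M$. ∎

## 4 The best width

When $p$ is large, the dependence on width can be computed explicitly (Appendix E).

**Theorem 6.** *Fix $q$ and a finite $H>q$. Let $p\to\infty$, with the eigenvalues of $B^TB/p$ converging to $\alpha_1,\dots,\alpha_q\in(0,\infty)$. Then*
$$p\,\big(R_H(B)-R_{q+1}(B)\big)\to4\,(C_1\nu^2-C_2\nu),$$
*where*
$$C_1=\sum_i\frac{1+\alpha_i}{\alpha_i^2},\qquad C_2=\sum_i\frac1{\alpha_i^2}+\Big(\sum_i\frac1{\alpha_i}\Big)^2 .$$

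Theorem 3 leaves only finitely many candidates for the best width above $q$. For large $p$, that width is therefore an integer nearest to
$$H_*=q+1+C_2/C_1 .$$
By the Cauchy–Schwarz inequality, $q+1<H_*<2q+2$. If every direction has the same signal-to-noise ratio $\alpha$, then
$$H_*=(q+1)\,\frac{2+\alpha}{1+\alpha}.$$

Theorem 6 also shows that our constants cannot be improved. For large $p$, the wider of two networks wins when $H+H'<2H_*$, and $H_*\to2q+2$ as $\alpha\to0$. Thus, **whenever $q<H<H'$ and $H+H'<4q+4$, there is a dimension $p$ and a target on which the wider network is strictly better.**

Taking $H=q+1$ and $H'=3q+2$ shows that the gap in Theorem 3 cannot be reduced to $2q+1$. Taking $q=1$, $H=3$ and $H'=4$ shows that Theorem 1 cannot start at three units.

## 5 Related work

The closest results compare a shrinkage method with least squares. Building on Efron and Morris (1972) and Stein (1981), Matsuda and Komaki (2015) proved that the prior $\det(B^TB)^{-(p-q-1)/2}$ dominates the flat prior. In our terms this is width $q+1$. Matsuda and Strawderman (2022) proved minimaxity for a family that includes all the priors in case 1 of Proposition 2. Comparisons of these networks with the infinite network are therefore theirs. Matsuda, Komaki and Strawderman (2023) improved on the Matsuda–Komaki prior asymptotically, by adding a different kind of shrinkage. In contrast, we compare members of the family with each other, without asymptotics in the data or the dimensions. We know of no earlier result of this kind for finite widths.

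In neural networks, Watanabe and Amari (2003) found a Stein-type improvement over the regular model for a single hidden unit. Nakajima and Watanabe (2007) related variational Bayes in linear networks to James–Stein shrinkage. The three regimes in Proposition 2 mirror those in the learning coefficients of Aoyagi and Watanabe (2005). Coulson and Wells (2026) showed that ReLU network priors with fixed scales are not minimax, and repaired this with a hyperprior.

Li and Sompolinsky (2021) and Zavatone-Veth, Tong and Pehlevan (2022) used statistical mechanics to show that the effect of width depends on the prior scale relative to the target. Those calculations concern typical data in proportional limits, whereas ours hold for each target. Exact finite-width representations of the posterior were given by Hanin and Zlokapa (2023) and Bassetti et al. (2025).

Technically, (1) is a relative of the risk identity of Leung and Barron (2006) for mixtures of least squares fits. The differential equation in Appendix C is of the Knizhnik–Zamolodchikov type that Matsuo (1992) associated with spherical functions, and we derive it directly. The preservation of stability by symmetric exclusion is due to Borcea, Brändén and Liggett (2009). Our contribution is to combine these last two ideas and use them to bound a posterior.

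## 6 Conclusions

With whitened inputs and a diffuse prior, the width of a Bayesian linear network is a trade-off only over a short range. Starting from any width above $q$, adding $2q+2$ or more units helps on no target. Among widths above $q$, the best can always be taken to be at most $3q+2$, and for some targets it is $2q+2$.

We have not closed the interval between these two values when $q>1$. Theorem 6 suggests that $H+H'\ge4q+4$ is sufficient, as well as necessary, for width $H$ to beat width $H'$ in all dimensions. We have proved this for $H=q+1$, and for $H\ge4$ when $q=1$, but in general it remains a conjecture. We have also not treated widths $H\le q$, or quantified how large $\lambda$ must be in Corollary 5.

## A The diffuse limit

We use the standard Wishart and matrix beta densities (Muirhead, 1982, Chapter 3). For $H=\infty$ we have $T=I/(1+\lambda)\to0$, so let $H$ be finite and put $\varepsilon=H/(2\lambda)$.

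Given $K$, the rows of $Z$ are $\mathcal N(0,I+K)$. The posterior is therefore proportional to $e^{-\operatorname{tr}ST}$ times the probability measure with density proportional to
$$\det K^\nu\,\det(I+K)^{-p/2}\,e^{-\varepsilon\operatorname{tr}K}. \tag{A1}$$
The factor $e^{-\operatorname{tr}ST}$ is positive and continuous on the compact set $0\preceq T\preceq I$. It thus suffices to find the weak limit of the law of $T$ under (A1).

The eigenvectors are uniform and independent of the eigenvalues. Let $x_1<\dots<x_q$ be the eigenvalues of $\log(I+K)$. Their density on $(0,\infty)^q$ is proportional to
$$\prod_jw_j(x_j)\,e^{-\varepsilon(e^{x_j}-1)}\prod_{i<j}(1-e^{x_i-x_j})_+,\qquad w_j(x)=e^{(j+\nu-p/2)x}(1-e^{-x})^\nu .$$
Since $j+\nu-p/2=j-(D+1)/2$, the function $w_j$ is integrable exactly when $j\le D/2$. Let $n$ be the number of such $j\le q$.

Let $\mathbb P_j$ be the law on $(x_j,\dots,x_q)$ defined by the factors involving only those variables. We claim that, for $j>n$, all its coordinates tend to infinity in probability as $\varepsilon\to0$. We use downward induction on $j$. Under $\mathbb P_j$, the density of $x_j$ is proportional to
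$$w_j(x)\,e^{-\varepsilon(e^x-1)}\;\mathbb E_{\mathbb P_{j+1}}\prod_{l>j}(1-e^{x-x_l})_+ .$$
This is at most $w_j(x)$, and by the induction hypothesis it converges to $w_j(x)$. Its mass on bounded sets therefore stays bounded, while its total mass diverges by Fatou's lemma. Hence $x_j\to\infty$, and the larger coordinates follow.

Integrating out $x_{n+1},\dots,x_q$ in the same way, dominated convergence shows that $(x_1,\dots,x_n)$ has limiting density proportional to
$$\prod_{j\le n}w_j(x_j)\prod_{i<j\le n}(1-e^{x_i-x_j})_+ .$$
The remaining eigenvalues of $T$ tend to zero. The displayed density is the eigenvalue density of (A1) for $n\times n$ matrices, with $\varepsilon=0$ and the same $p$ and $\nu$. Changing variables from $K$ to $T$, with Jacobian $\det T^{-(n+1)}$, gives (2) with $(q,r)$ replaced by $(n,D-n)$. This proves all three cases.

Finally, $\hat B$ converges pointwise in $Z$, and $\|\hat B\|\le\|Z\|$. Dominated convergence then gives convergence of the risks, uniformly for bounded $B$.

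### A.1 Deep networks and bottlenecks

Let $H\le p-q$, so that (A1) is integrable at $\varepsilon=0$.

For a bottleneck placed after a fixed kernel $\mathbf L\succ0$, we have $K\sim\operatorname{Wishart}(\lambda\mathbf L/H,H)$. This replaces $\operatorname{tr}K$ by $\operatorname{tr}\mathbf L^{-1}K$ in (A1), and monotone convergence gives the same limit.

In a deep linear network, each hidden layer maps $K$ to $K^{1/2}WK^{1/2}$, where $W$ is an independent Wishart matrix with mean $I$. This matrix has the same eigenvalues as $W^{1/2}KW^{1/2}$, and both have rotation-invariant laws. We may therefore take the layer of width $H$ last.

The other layers then supply a random $\mathbf L$, and the last factor of (A1) becomes $\mathbb E[\det\mathbf L^{-H/2}e^{-\varepsilon\operatorname{tr}\mathbf L^{-1}K}]$. This increases to the constant $\mathbb E\det\mathbf L^{-H/2}$. The constant is finite when every other width exceeds $H+q-1$, by the formula for the moments of a Wishart determinant.

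## B Posterior identities

### B.1 Stein's formula

Let $m(Z)=\int e^{-\operatorname{tr}ST}\mu_H(dT)$, so that $\hat B=Z+\nabla\log m$. The formula of Stein (1981) gives $R_H(B)=pq-2\,\mathbb E\,G_H(Z)$, where
$$G_H=-\frac{\Delta m}m+\frac12\Big\|\frac{\nabla m}m\Big\|^2=\big\langle p\operatorname{tr}T-2\operatorname{tr}TST\big\rangle+\operatorname{tr}\big(\langle T\rangle S\langle T\rangle\big). \tag{B1}$$
We call $G_H$ the *gain*. It is continuous in $Z$ and grows at most quadratically.

For the rest of this appendix we assume (2), allowing real $\nu\ge0$ and $r>q-1$. We rotate so that $S$ is diagonal. By symmetry under sign changes of the coordinates, $\langle T\rangle$ is diagonal, and so is $\langle\Omega\rangle$ when $\nu>0$. Here $\Omega=K^{-1}=F^{-1}-I$. We write $t_i=\langle T_{ii}\rangle=1-f_i$ and $\omega_i=\langle\Omega_{ii}\rangle$.

The posterior normalising integral over $K$ is unchanged by the substitution $K\to e^uK$. Differentiating at $u=0$ gives
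$$\tfrac12qH-\tfrac p2\langle\operatorname{tr}F\rangle+\langle\operatorname{tr}STF\rangle=0. \tag{B2}$$
Substituting into (B1),
$$-\frac{\Delta m}{m}=\sum_i(r-2s_it_i),\qquad G_H=\sum_i\big(r-s_i+s_if_i^2\big). \tag{B3}$$
Taking expectations, and using $\|\hat B\|^2=2\sum_is_if_i^2$, gives (1).

### B.2 Integration by parts

Let $E_{ij}$ be a matrix unit, and use a dot for the derivative along the flow $\dot T=E_{ij}T+TE_{ji}$. This flow preserves the positive definite cone. It rescales $\det T^{(r-q-1)/2}dT$ at rate $r\delta_{ij}$. Thus
$$\langle\dot\phi\rangle=\big\langle\phi\,\big(2s_iT_{ij}+2\nu\Omega_{ij}-r\delta_{ij}\big)\big\rangle. \tag{B4}$$
We use this for polynomial $\phi$ when $\nu>0$, and for $\phi=\Omega_{ij}$ when $\nu\ge2$. In both cases $\phi\det F^\nu$ vanishes at $\det F=0$ and has an integrable derivative, so there is no boundary term.

Define
$$\theta_i=c-s_it_i,\qquad\eta_i=\theta_if_i-\nu .$$
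Taking $\phi=1$ and $i=j$ in (B4), and then applying Jensen's inequality, gives
$$\theta_i=\nu(1+\omega_i)=\nu\langle(F^{-1})_{ii}\rangle,\qquad\text{so}\qquad\theta_if_i\ge\nu. \tag{B5}$$
The last inequality extends to $\nu=0$ by continuity, and it proves (3). It also gives $r-2s_it_i=2(\theta_i-\nu)\ge0$, so $\Delta m\le0$.

For $\nu>0$, the identity $\sum_jF_{ij}(F^{-1})_{ij}=1$ gives
$$\eta_i=\sum_j\frac{1+\delta_{ij}}2\,e_{ij},\qquad e_{ij}=e_{ji}=\frac{2\nu}{1+\delta_{ij}}\operatorname{Cov}(T_{ij},\Omega_{ij}). \tag{B6}$$

**Lemma 7.** *Let $H$ be an integer with $H\le p-q$ and $\nu\ge2$, and let all $s_i>0$. Put $\kappa_i=\theta_i/\sqrt{\nu s_i}$. Then*
$$e_{ij}\le\min(1,\kappa_i\kappa_j).$$

*Proof.* The factor multiplying $\phi$ in (B4) has mean zero. Taking $\phi=T_{ij}$ therefore gives
$$(1+\delta_{ij})\,t_j=2s_i\operatorname{Var}T_{ij}+(1+\delta_{ij})\,e_{ij},$$
so $e_{ij}\le t_j\le1$.

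Next take $\phi=\Omega_{ij}$. Since $\dot\Omega=F^{-1}\dot TF^{-1}$, we have $\dot\Omega_{ij}=(1+\Omega_{ii})\Omega_{jj}+\Omega_{ij}(\delta_{ij}+\Omega_{ij})$. For $i=j$ and $i\ne j$ respectively, (B4) becomes
$$\frac{s_ie_{ii}}\nu=\omega_i+\omega_i^2-(\nu-1)\operatorname{Var}\Omega_{ii},$$
$$\frac{s_ie_{ij}}\nu=\omega_j+\langle\Omega_{ii}\Omega_{jj}-\Omega_{ij}^2\rangle-2(\nu-1)\langle\Omega_{ij}^2\rangle .$$
By (4), which we prove in Appendix C, both right-hand sides are at most $\omega_j(1+\omega_i)\le\theta_i\theta_j/\nu^2$. The same bound holds with $i$ and $j$ exchanged. Using the larger of $s_i$ and $s_j$ gives $e_{ij}\le\kappa_i\kappa_j$. ∎

## C Negative dependence

We use the following facts about real polynomials of degree at most one in each variable.

- Elementary symmetric polynomials are stable. Stability is preserved by positive rescaling of variables, and by derivatives and limits that are not identically zero.
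- If $g$ is stable, and $g^{(ij)}$ is $g$ with $z_i$ and $z_j$ exchanged, then $(1-u)g+ug^{(ij)}$ is stable for $0\le u\le1$ (Borcea, Brändén and Liggett, 2009, Theorem 4.20).
- If $g$ is stable, then $g\,\partial_i\partial_jg\le\partial_ig\,\partial_jg$ at every real point (Brändén, 2007, Theorem 5.6).

### C.1 Proof of Lemma 4

Let $A=\operatorname{diag}(a_i)$, $a(w)=\sum_{i\in w}a_i$ and $\Phi_w(x)=\mathbb E[\det(\Pi_w)e^{x\operatorname{tr}A\Pi}]$. We first show that, for $x>0$,
$$\frac{d\Phi_w}{dx}=a(w)\,\Phi_w+\frac1{2x}\sum_{i\in w,\;j\notin w}\big(\Phi_{w-i+j}-\Phi_w\big). \tag{C1}$$

Write $\Pi=VV^T$, where $V$ is a uniformly random $N\times k$ matrix with orthonormal columns and rows $V_1,\dots,V_N$. Let $V_w$ consist of the rows in $w$, and let $\xi=\det V_w$, so that $\det\Pi_w=\xi^2$. For $i\in w$ and $j\notin w$, let $\xi_{ij}$ be this determinant with row $V_i$ replaced by $V_j$.

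Under the infinitesimal rotation $\dot V_i=V_j$, $\dot V_j=-V_i$, we have $\dot\xi=\xi_{ij}$ and $\dot\xi_{ij}=-\xi$. The derivative of $\operatorname{tr}A\Pi$ is $2(a_i-a_j)\Pi_{ij}$. By rotation invariance, the derivative of $\xi\,\xi_{ij}e^{x\operatorname{tr}A\Pi}$ has mean zero, so
$$\Phi_{w-i+j}-\Phi_w=-2x(a_i-a_j)\,\mathbb E\big[\Pi_{ij}\,\xi\,\xi_{ij}\,e^{x\operatorname{tr}A\Pi}\big]. \tag{C2}$$

Let $M=VV_w^{-1}$, with columns indexed by $w$. Then $V_j=\sum_{i\in w}M_{ji}V_i$, so $\xi_{ij}=\xi M_{ji}$. Using this expansion of $V_j$, and also $\Pi M=M$, we obtain
$$\sum_{i\in w}\Pi_{ij}M_{ji}=\Pi_{jj},\qquad\sum_{j\notin w}\Pi_{ij}M_{ji}=1-\Pi_{ii}.$$
Hence
$$\sum_{i\in w,\,j\notin w}(a_i-a_j)\Pi_{ij}M_{ji}=a(w)-\operatorname{tr}A\Pi .$$
Summing (C2) over $i$ and $j$ now gives (C1).

For $g=\sum_w\Phi_w\prod_{i\in w}z_i$, equation (C1) reads
$$\partial_xg=\sum_ia_iz_i\,\partial_ig+\frac1{2x}\sum_{i<j}\big(g^{(ij)}-g\big).$$
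On $[x_0,1]$, with $x_0>0$, its solution operator is a limit, as $\delta\to0$, of products of steps of two kinds:
$$z_i\to e^{a_i\delta}z_i,\qquad g\to\Big(1-\frac\delta{2x}\Big)g+\frac\delta{2x}\,g^{(ij)}.$$
Both kinds preserve stability, and both act on the coefficients by nonnegative matrices.

By symmetry $\Phi_w(0)=\binom Nk^{-1}$, so $g(0)$ is a multiple of an elementary symmetric polynomial. Start the equation at time $x_0$ from $g(0)$. The resulting polynomial at time $1$ is stable. The coefficients of $g(0)$ and $g(x_0)$ agree up to factors $e^{O(x_0)}$. By nonnegativity, the coefficients of the resulting polynomial agree with those of $g(1)$ up to the same factors. Letting $x_0\to0$ proves that $g(1)$ is stable. ∎

### C.2 Proof of (4)

Let $H\le p-q$ be an integer with $\nu\ge2$. Apply Lemma 4 with $N=p-2$, $k=H-2$ and $A=\operatorname{diag}(s_1,\dots,s_q,0,\dots,0)$. Put $Q=\{1,\dots,q\}$.

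The corner $F=\Pi_Q$ has density proportional to $\det F^{\nu-1}\det(I-F)^{(r-q-1)/2}$. Weighting it by $\det F\;e^{\operatorname{tr}A\Pi}$ gives our posterior.

The inclusion probabilities of a determinantal measure satisfy $\sum_{w\supseteq J}\det\Pi_w=\det\Pi_J$. Thus, for $J\subseteq Q$,
$$\phi_J:=\mathbb E\big[\det(F_J)\,e^{\operatorname{tr}A\Pi}\big]=(\partial_Jg)(1,\dots,1).$$
The polynomial $\partial_{Q-i-j}\,g$ is stable, so the third fact above gives $\phi_{Q-i-j}\,\phi_Q\le\phi_{Q-i}\,\phi_{Q-j}$.

By Jacobi's formula for the minors of an inverse,
$$\langle(F^{-1})_{ii}\rangle=\frac{\phi_{Q-i}}{\phi_Q},\qquad\big\langle(F^{-1})_{ii}(F^{-1})_{jj}-(F^{-1})_{ij}^2\big\rangle=\frac{\phi_{Q-i-j}}{\phi_Q}.$$
This proves (4) with $F^{-1}$ in place of $\Omega$. Substituting $F^{-1}=I+\Omega$ adds $1+\omega_i+\omega_j$ to both sides, so (4) follows. ∎

## D Comparing two widths

We prove that $G_H(Z)\ge G_{H'}(Z)$ for every $Z$. By continuity we may assume that all $s_i>0$.

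Strictness then follows by looking at $Z=0$. The matrix beta mean gives $G_H(0)=p\langle\operatorname{tr}T\rangle$, which equals $q(D-q)$, $\lfloor D^2/4\rfloor$ and $0$ in the three cases of Proposition 2. This decreases strictly with $H$ until it reaches zero. So if $H<p+q-1$, then $G_H>G_{H'}$ on an open set, and that set has positive probability under every $B$.

### D.1 The wider network is least squares

Suppose that $H'\ge p+q-1$, so that $G_{H'}=0$. In case 1 of Proposition 2, Appendix B gives $\Delta m\le0$. In case 2, $m$ is an average of functions $m'(ZU)$, where $m'$ belongs to a model of type (2), so again $\Delta m\le0$. In case 3, $m$ is constant. Thus $G_H\ge0$ for every $H>q$.

From now on $H'\le p+q-2$, which forces $H\le p-q$.

### D.2 A lower bound for the narrow network

Write $\nu_0$ and $r_0$ for the parameters of the narrow network, so that $0\le\nu_0<c$. On the interval $0\le v\le\min(1,c/s)$, the function $(1-v)(c-sv)$ decreases strictly from $c$ to $0$. Let $u(s)$ be the point at which it equals $\nu_0$, and let $b=1-u$. Define
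$$\Gamma(s)=r_0-s+sb^2=u\,(2c-su).$$
The two expressions agree because $r_0=2c-2(1-u)(c-su)$.

Call $v$ *admissible* if $0\le v\le u(s)$. The function $v(2c-sv)$ is increasing on the admissible set, so $\Gamma(s)$ is its maximum there. The set shrinks as $s$ grows, so $\Gamma$ is nonnegative and nonincreasing.

By (B5), $t_i$ is admissible for $s_i$, which means that $f_i\ge b(s_i)$. Equation (B3) then gives
$$G_H\ge\sum_i\Gamma(s_i). \tag{D1}$$
It remains to show that $G_{H'}\le\sum_i\Gamma(s_i)$.

### D.3 The wider network has $H'\le p-q$

Here $\nu$, $f_i$, $\theta_i$ and $\eta_i$ refer to the wider network. Let $d=\nu-\nu_0$, so that $q+1\le d\le\nu$. By (B3), we need to show that
$$\sum_i\big[s_i(f_i^2-b_i^2)-2d\big]\le0,\qquad b_i=b(s_i). \tag{D2}$$

Fix $i$ and drop the index. We have
$$sf^2+(c-s)f=\nu+\eta,\qquad sb^2+(c-s)b=\nu_0,\qquad 0\le b<f .$$
Put $\rho=\theta/(sf)$ and $y=1+b/f$. Then $c-s=sf(\rho-1)$, and subtracting the two equations gives
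$$s(f^2-b^2)=(d+\eta)\,\frac y{y+\rho-1}.$$

We have $y\le2$. We also have $y\ge2-\rho$, because $sb\ge s-c$. Thus the fraction is at most $2-\rho$ if $\rho\le1$, and at most $2/(1+\rho)$ if $\rho>1$. Moreover,
$$\kappa^2=\rho\,(\nu+\eta)/\nu,$$
so $d\le\nu$ implies $(d+\eta)\rho\ge d\kappa^2$. Combining these bounds,
$$s_i(f_i^2-b_i^2)-2d\le\chi_i\eta_i-d\psi_i,\qquad(\chi_i,\psi_i)=\begin{cases}(2,\ \kappa_i^2)&\rho_i\le1,\\[2pt] \big(\frac2{1+\rho_i},\ 2-\frac2{1+\rho_i}\big)&\rho_i>1.\end{cases}$$

Using (B6) and $d\ge q+1$, and symmetrising in $i$ and $j$,
$$\sum_i(\chi_i\eta_i-d\psi_i)\le\sum_{i,j}\frac{1+\delta_{ij}}4\Big[e_{ij}(\chi_i+\chi_j)-2(\psi_i+\psi_j)\Big].$$
We show that every bracket is nonpositive, using Lemma 7.

- If $\rho_i,\rho_j\le1$, then $4e_{ij}\le4\kappa_i\kappa_j\le2(\kappa_i^2+\kappa_j^2)$.
- If $\rho_i,\rho_j>1$, then $e_{ij}\le1$, both $\chi$'s are below $1$, and both $\psi$'s are above $1$.
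- If $\rho_i\le1<\rho_j$, write $\chi=\chi_j<1$. We need $e_{ij}(2+\chi)\le2(\kappa_i^2+2-\chi)$. For $\chi\le2/3$, this follows from $e_{ij}\le1$. For $\chi>2/3$, note that $\eta_j\le(q+1)/2\le\nu/2$, so $\kappa_j^2\le\frac32\rho_j=\frac32(2-\chi)/\chi$. Therefore
$$2(\kappa_i^2+2-\chi)\ge2\big(\kappa_i^2+\tfrac23\chi\kappa_j^2\big)\ge4\sqrt{2\chi/3}\;\kappa_i\kappa_j\ge(2+\chi)\,\kappa_i\kappa_j .$$
The last step is equivalent to $(3\chi-2)(\chi-6)\le0$.

This proves (D2).

### D.4 The wider network has $p-q<H'<p+q-1$

Take $n$ and $r'$ from Proposition 2, applied to $H'$. Then $n<q$ and $r'\le n+1$, so
$$r_0\ge p-H'+2q+2=r'+n+q+2\ge2r'+q+1. \tag{D3}$$

The function $m$ is an average over $U$ of $m'(ZU)$, where $m'$ belongs to the $n$-column model. The first expression in (B1) is linear in $\Delta m/m$ and convex in $\nabla m/m$. Hence $G_{H'}(Z)\le\sup_UG'(ZU)$, where $G'$ is the gain of that model.

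Fix $U$. Let $s_i'$ be the eigenvalues of $U^TSU$, and let $t_i'$ be the corresponding posterior means. Jensen's inequality in (B1) gives the first bound below, and (B5) gives the second:
$$G'\le\sum_{i\le n}t_i'\,(p-s_i't_i'),\qquad s_i't_i'+\frac{\nu t_i'}{1-t_i'}\le\frac{r'}2 .$$

Write $(s,t)$ for one such pair. Let $\gamma=r_0/r'$ and $c'=\nu+r'/2=(p-n-1)/2>c$. We claim that $v=\gamma t$ is admissible.

The constraint implies $t\le r'/(2c')$, so $v\le r_0/(2c')<1$. The affine function $\nu(1-\gamma t)-\nu_0(1-t)$ is nonnegative at $t=0$, and it equals $\nu(c'-c)/c'>0$ at $t=r'/(2c')$. Hence $\nu_0/(1-v)\le\nu/(1-t)$, and so
$$sv+\frac{\nu_0v}{1-v}\le\gamma\,\frac{r'}2=c-\nu_0 .$$
This says that $(1-v)(c-sv)\ge\nu_0$, which proves the claim. Therefore $\Gamma(s)\ge\gamma t\,(2c-\gamma st)$.

We next check that $\gamma(2c-\gamma x)\ge p-x$ for $0\le x\le r'/2$. The difference decreases in $x$, so it suffices to take $x=r'/2$. Using $2c=2\nu_0+r_0$ and $p=2\nu_0+q+1+r_0$, it is enough to show that
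$$r_0\,(2\nu_0+r_0/2)\ge r'\,(2\nu_0+q+1+r_0).$$
This holds because $r_0\ge r'$ and, by (D3), $r_0(r_0/2-r')\ge r'(q+1)$. Taking $x=st$, we obtain $t(p-st)\le\Gamma(s)$.

Finally, order the eigenvalues decreasingly. Cauchy interlacing gives $s_i'\ge s_{i+q-n}$. Since $\Gamma$ is nonnegative and nonincreasing,
$$G'(ZU)\le\sum_{i\le n}\Gamma(s_i')\le\sum_{i\le q}\Gamma(s_i).$$
Together with (D1), this completes the proof of Theorem 3. ∎

## E The high-dimensional limit

For large $p$ we are in case 1 of Proposition 2. Substituting $s_it_i=c-\theta_i$ into (B3) gives the exact identity
$$G_H=\sum_i\Big[\frac{c^2-\theta_i^2}{s_i}+2\eta_i\Big]. \tag{E1}$$
The terms $c^2/s_i$ do not depend on $H$.

By Gaussian concentration, $s_i/c=1+\alpha_i+o(1)$ for all $i$, outside an event of probability $O(p^{-3})$. Since $0\le G_H\le pq$, that event contributes $o(1/p)$ to the risk. We work on its complement, where the following estimates are uniform.

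The posterior of $T$ is $\operatorname{Wishart}((2S)^{-1},r)$, reweighted by $\det F^\nu\,\mathbf 1_{F\succ0}$. The mean of this Wishart distribution tends to $T_*=\operatorname{diag}\big(1/(1+\alpha_i)\big)\prec I$. Its entries have fourth central moments $O(p^{-2})$ and variances
$$\frac{r(1+\delta_{ij})}{4s_is_j}\sim\frac{1+\delta_{ij}}{2c\,(1+\alpha_i)(1+\alpha_j)} .$$
Outside any fixed neighbourhood of $T_*$, both its mass and its density on $0\prec T\prec I$ are exponentially small in $p$.

If $\nu=0$, the Wishart mean is exactly $\operatorname{diag}(c/s_i)$, and the truncation changes it by an exponentially small amount. So $\theta_i$ and $\eta_i$ are exponentially small.

If $\nu>0$, the weight is bounded, and it is smooth and positive near $T_*$. Also, $\det F^\nu\|\Omega\|$ is integrable. The weight therefore does not change the variances to leading order, and we may linearise $\Omega$ using $d\Omega=F^{-1}\,dT\,F^{-1}$. Since $f_i\to\alpha_i/(1+\alpha_i)$, equations (B5) and (B6) give
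$$\theta_i\to\nu\,\frac{1+\alpha_i}{\alpha_i},\qquad c\,\eta_i\to\nu\sum_j\frac{1+\delta_{ij}}{2\alpha_i\alpha_j}.$$

Substituting into (E1) gives $c\,(G_H-G_{q+1})\to C_2\nu-C_1\nu^2$. As $R_H=pq-2\,\mathbb E\,G_H$ and $c\sim p/2$, this proves Theorem 6. ∎
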